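# Regrouping Without Bias: Optimal Class-Prior Estimation Beyond Irreducibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In *positive-unlabeled* (PU) learning, standard methods for *class-prior estimation* (CPE) overestimate the class-prior when the irreducibility assumption fails. Yao et al. proved that *regrouping*, which moves the negative mass of a set $A$ into the positive class, makes this bias smaller. Can it be removed? We show that the three distributions in their analysis determine the class-prior exactly, for every nondegenerate $A$. We then find the optimal sample size. If $A$ is an unknown member of a class of VC dimension $d$, then relative error $\varepsilon$ with confidence $1-\delta$ takes, in the worst case,

$$\Theta\left(\frac{\log(1/\delta)}{b\,\varepsilon^2}+\frac{d}{b\,\varepsilon}\log\frac1{b\,\varepsilon}\right)$$

examples. Here $b$ measures class overlap, and for small $A$ it is exactly the bias that regrouping previously left behind. No margin condition is assumed, yet the dimension does not multiply $1/\varepsilon^2$. By contrast, any estimator given only the two inputs of the original method needs order $d/\varepsilon^2$ examples, even to reach its own biased limit.

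## 1 Introduction

PU learning trains a binary classifier without labeled negatives [1, 2]. In the case-control setting, one sample is drawn from the positive distribution $P_{\rm p}$ and another from

$$P_{\rm u}=\pi P_{\rm p}+(1-\pi)P_{\rm n},\qquad 0<\pi<1.$$

Risk-based PU classifiers take the class-prior $\pi$ as an input [3], so it has to be estimated first.

Distribution-free CPE methods estimate the maximum proportion $\kappa^*$ of $P_{\rm p}$ in $P_{\rm u}$ [4–7]. This equals $\pi$ only when $P_{\rm n}$ is *irreducible* with respect to $P_{\rm p}$. Otherwise further information is required. Zhu et al. [8] use a known upper bound on the class-posterior that is tight somewhere. Hirose et al. [9] use conditional independence, and Li et al. [10] use a block-additive log density ratio.

Regrouping CPE (ReCPE), due to Yao et al. [11], uses information of another kind. This is an auxiliary distribution $P_{\rm p'}$, in which the negatives lying in a set $A$ have joined the positives. Their main result [11, Theorem 2] is that a well-chosen $A$ turns the limit $\kappa^*>\pi$ into a limit $\pi'$ with $\pi<\pi'<\kappa^*$. Its finite-sample version [11, Theorem 3] assumes samples from $P_{\rm u}$, $P_{\rm p}$ and $P_{\rm p'}$. For samples of size $n$, fixed confidence, and $A$ in a class of VC dimension $d$, it gives

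$$|\hat\pi'-\pi|\ \lesssim\ (1-\pi)P_{\rm n}(A)+\frac{1}{P_{\rm p'}(A)}\sqrt{\frac dn}. \tag{1}$$

The first term does not shrink with $n$. It also remains in the later analysis of regrouping in [8].

We work with the same three samples and improve both terms. Our estimator satisfies

$$\frac{|\hat\pi-\pi|}{\pi}\ \lesssim\ \frac1{\sqrt{nb}}+\frac{d\log(en/d)}{nb} \tag{2}$$

whenever the right side is below a small constant. The overlap $b$ is defined in Section 2, and equals $(1-\pi)P_{\rm n}(A)$ when $A$ is small. Thus the additive bias in (1) becomes a denominator in (2), and the dimension leaves the $n^{-1/2}$ term. We also prove that (2) is minimax optimal, including the logarithm.

Like the theorems they improve, these results require a sample from $P_{\rm p'}$. They do not apply to the copying heuristic used in the experiments of [11], whose limit we compute separately. The side information in [8–10] is not comparable with ours, and we need none of it.

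Section 2 recalls irreducibility and regrouping. Section 3 gives the idea, the estimator and the guarantees, and Section 4 concludes. Appendix A contains the proofs. The paper is theoretical and reports no experiments.

## 2 Irreducibility and Regrouping in CPE

For a measure $M$, write $M(f)=\int f\,dM$ and $M^A(S)=M(S\cap A)$. Let $M\wedge M'$ be the largest measure below both $M$ and $M'$. The letters $c$ and $C$ denote positive universal constants. Classes of sets are assumed to satisfy the usual measurability conditions of VC theory.

**Irreducibility.** The maximum proportion of a distribution $H$ in a distribution $F$ is [4]

$$\kappa(F|H)=\max\{a\ge0:F\ge aH\}=\inf_{S:\,H(S)>0}\frac{F(S)}{H(S)}.$$

Put $\kappa^*=\kappa(P_{\rm u}|P_{\rm p})$ and $\beta^*=\kappa(P_{\rm n}|P_{\rm p})$. Then $\kappa^*=\pi+(1-\pi)\beta^*$, and irreducibility means $\beta^*=0$.

**Regrouping.** Let $M_+=\pi P_{\rm p}$ and $M_-=(1-\pi)P_{\rm n}$. Regrouping a measurable set $A$ produces

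$$\pi'=\pi+M_-(A),\qquad \pi'P_{\rm p'}=M_++M_-^A. \tag{3}$$

Equivalently, $P_{\rm p'}$ is the law of $X$ given that $X$ is positive or lies in $A$. A lenient annotator who accepts every positive and every point of $A$ would produce such a sample.

ReCPE outputs $\kappa(P_{\rm u}|P_{\rm p'})$, with $A$ a minimizer $A^*$ of $P_{\rm n}(A)/P_{\rm p}(A)$. For that choice,

$$\kappa^*-\pi'=(1-\pi)\beta^*\bigl(1-P_{\rm p}(A^*)\bigr).$$

The strict inequality $\pi'<\kappa^*$ in [11, Theorem 2] therefore presupposes $P_{\rm p}(A^*)<1$.

**Overlap.** The following quantity governs the sample size.

**Definition 1.** The *overlap* of $A$ is

$$b(A)=\min\bigl\{M_-(A),\ (M_+\wedge M_-)(A^c)\bigr\}.$$

The first entry is the bias $\pi'-\pi$ of ReCPE. The second is the part of the Bayes error incurred outside $A$. Hence $b(A)=\pi'-\pi$ whenever that bias is at most half the Bayes error.

Moreover, $M_-\ge(1-\pi/\kappa^*)P_{\rm u}$, so

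$$b(A)\ge(1-\pi/\kappa^*)\min\{P_{\rm u}(A),\ \pi P_{\rm p}(A^c)\}.$$

If irreducibility fails, the overlap is therefore positive for every $A$ with $P_{\rm u}(A)>0$ and $P_{\rm p}(A^c)>0$. Positive overlap is not a margin condition. The class-posterior may be close or equal to $1$ on large sets.

## 3 Debiased Regrouping for CPE

### 3.1 Motivation

ReCPE exploits the fact that $P_{\rm p'}$ is proportional to $P_{\rm u}$ on $A$. By (3), it is also proportional to $P_{\rm p}$ on $A^c$, with constant $\pi/\pi'$. A second proportion estimate therefore supplies the missing correction. Pairs of proportion estimates have been combined before, for label noise under mutual irreducibility [12, 13].

Consider the example of [11]. There $P_{\rm p}$ is uniform on $[\frac12,1]$, $P_{\rm n}$ is uniform on $[0,1]$, $\pi=\frac12$, and $A=(1-\rho,1]$ with $0<\rho<\frac12$. The base method returns $\frac34$ and ReCPE returns $\frac{1+\rho}2$. The second proportion is $\frac1{1+\rho}$, and its product with the ReCPE output is exactly $\frac12$.

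The harder question is statistical, because $A$ is unknown. Minimizing an empirical ratio over a VC class can select a set whose true ratio is too large by about $\sqrt{d/n}$. To do better, we use all three distributions at once:

$$2\pi'P_{\rm p'}-P_{\rm u}-\pi P_{\rm p}=M_-^A-M_-^{A^c}. \tag{4}$$

This signed measure is nonnegative on $A$ and nonpositive on $A^c$, so finding $A$ is a classification problem. Without a margin, classification also has the slow rate $\sqrt{d/n}$ [14].

Our two kinds of error, however, have different costs. Negative mass included from the wrong side biases a ratio. Mass omitted from the correct side only increases the variance. We therefore learn a weight function that leaks very little to the wrong side while keeping mass of order $b(A)$.

### 3.2 Implementation

Index the two proportion problems as follows.

| $j$ | mixture $F_j$ | component $H_j$ | proportion $\theta_j$ | set $B_j$ on which $F_j=\theta_jH_j$ |
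|---|---|---|---|---|
| 1 | $P_{\rm u}$ | $P_{\rm p'}$ | $\pi'$ | $A$ |
| 2 | $P_{\rm p'}$ | $P_{\rm p}$ | $\pi/\pi'$ | $A^c$ |

A *triple* consists of one independent draw from each of $P_{\rm u}$, $P_{\rm p'}$ and $P_{\rm p}$. The coefficients in (4) are unknown, so the algorithm works in stages, each of which halves the error bound on the current estimates.

The update in Step 2 has the form of the Prod algorithm [15], applied to centered gains as in [16]. Trading false positives for false negatives through a lopsided vote goes back to [17], and a related trade-off appears in [18]. Margin-free fast rates were obtained for classification with abstention in [19, 20].

**Algorithm 1 (Debiased ReCPE).**

*Input:* a class $\mathcal H$ of VC dimension at most $d$, where $d\ge1$, and numbers $b,\varepsilon,\delta\in(0,\frac12]$.

Set $K=\lceil\log_2(3/\varepsilon)\rceil$ and $a_1=a_2=1$. For $k=0,\dots,K-1$, put

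$$\sigma=2^{-k},\qquad t=\frac\sigma{20},\qquad \tau=\frac{tb}{32},\qquad \zeta=\frac{2^{k-K}\delta}{20},$$

and perform the following three steps, each on fresh data.

**Step 1 (cover).** Draw $m_1=\lceil\frac{8d}\tau\log_2\frac{13}\tau+\frac4\tau\log_2\frac2\zeta\rceil$ unlabeled points. Let $\mathcal N_1$ contain one member of $\mathcal H$ for each labeling that $\mathcal H$ induces on them. Let $\mathcal N_2$ consist of the complements of these sets. Put $\Lambda=d\log(em_1/d)+\log(1/\zeta)$.

**Step 2 (vote).** Draw $m_2=\lceil2560\Lambda/(tb)\rceil$ triples, and let $X_i$ be the unlabeled point of the $i$th triple. Define

$$\mu_1=\frac{2a_1}{1+\sigma}P_{\rm p'}-P_{\rm u}-a_1a_2P_{\rm p},\qquad \mu_2=P_{\rm u}+\frac{a_1a_2}{(1+\sigma)^2}P_{\rm p}-2a_1P_{\rm p'}.$$

Let $\hat\mu_{j,i}$ be $\mu_j$ with each distribution replaced by the point mass at its draw in the $i$th triple.

For each $j$ separately, start from the uniform distribution $W_1$ on $\mathcal N_j$. For $i=1,\dots,m_2$, compute

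$$p_i=\sum_TW_i(T)\mathbf 1_T,\qquad \phi_i=\frac{tp_i}{1-p_i+tp_i},\qquad g_{i,T}=t(1-\phi_i)\mathbf 1_T-\phi_i\mathbf 1_{T^c},$$

$$G_i(T)=\frac1{160}\Bigl[\hat\mu_{j,i}(g_{i,T})-\tfrac14\phi_i(X_i)g_{i,T}(X_i)\Bigr],\qquad W_{i+1}(T)=W_i(T)\bigl(1+G_i(T)\bigr).$$

Let $\bar\phi_j$ be the average of the functions $\phi_i$.

**Step 3 (bound).** Draw $m_3=\lceil6\log(1/\zeta)/(t^2b)+3840\Lambda/(tb)\rceil$ triples, giving empirical measures $\hat F_j$ and $\hat H_j$. The candidates for problem $j$ are:

- $f=\bar\phi_j$, with $z_f=\log(1/\zeta)/(tm_3)$;
- $f=\mathbf 1_T$ for $T\in\mathcal N_j$, with $z_f=\Lambda/(tm_3)$.

Reading division by zero as $+\infty$, reset

$$a_j\leftarrow\min\Bigl\{1,\ \min_f\ \frac{1+t}{1-t}\cdot\frac{\hat F_j(f)+z_f}{(\hat H_j(f)-z_f)_+}\Bigr\}.$$

*Output:* $\hat\pi=a_1a_2$.

Each $W_i$ is a probability vector, because $\sum_TW_i(T)g_{i,T}\equiv0$ and $|G_i(T)|\le17/640$. Step 3 is an upper confidence bound on a ratio, in the manner of [4, 5, 7].

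### 3.3 Theoretical Justification

**Bias removal.** The first theorem replaces the inequality $\pi<\pi'<\kappa^*$ by an identity. It holds for arbitrary $A$, so no minimizer $A^*$ needs to exist.

**Theorem 1.** *Let $A$ be measurable.*

1. *If $P_{\rm u}(A)>0$ and $P_{\rm p}(A^c)>0$, then $\kappa(F_j|H_j)=\theta_j$ for $j=1,2$. With or without irreducibility,*
$$\kappa(P_{\rm u}|P_{\rm p'})\,\kappa(P_{\rm p'}|P_{\rm p})=\pi.$$
2. *Otherwise the product equals $\kappa^*$, and every number in $(0,\kappa^*)$ is a class-prior compatible with $(P_{\rm u},P_{\rm p},P_{\rm p'},A)$.*

The product thus recovers $\pi$ whenever the three distributions determine it. Any consistent base method can be used for the two factors.

**Convergence analysis.** We first remove the bias term from [11, Theorem 3]. The number $\Delta$ below can be obtained from Rademacher complexities, as it is there.

**Proposition 1.** *Let $A\in\mathcal H$ satisfy the hypothesis of Theorem 1(1). Suppose that the three empirical measures are within $\Delta>0$ of their population versions, uniformly on $\mathcal H$. Define*

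$$\hat\theta_j=\min\Bigl\{1,\ \inf_T\frac{\hat F_j(T)+\Delta}{(\hat H_j(T)-\Delta)_+}\Bigr\},$$

*where $T$ ranges over the members of $\mathcal H$ and their complements. Then*

$$0\le\hat\theta_1\hat\theta_2-\pi\le\frac{4\Delta}{P_{\rm p'}(A)}+\frac{4\Delta}{P_{\rm p}(A^c)}.$$

This bound holds even when $b(A)=0$, but it retains the rate $\sqrt{d/n}$. Our main result improves that rate.

**Theorem 2.** *Algorithm 1 uses at most*

$$C\left(\frac{\log(1/\delta)}{b\,\varepsilon^2}+\frac d{b\,\varepsilon}\log\frac1{b\,\varepsilon}\right) \tag{5}$$

*examples from each distribution. For all $\pi$, $P_{\rm p}$, $P_{\rm n}$ and all $A\in\mathcal H$ with $b(A)\ge b$, with probability at least $1-\delta$,*

$$\pi\le\hat\pi\le(1+\varepsilon)\pi.$$

*The inequality $\pi\le\hat\pi$ holds with probability at least $1-\delta$ for every measurable $A$, even if $A\notin\mathcal H$ or $b(A)<b$.*

The last statement lets us dispense with knowledge of $b$, at the cost of an iterated logarithm.

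**Corollary 1.** *Given $n\ge d$ triples and $\delta\in(0,\frac12]$, there is an estimator depending only on $(\mathcal H,n,\delta)$ with the following property. If $A\in\mathcal H$, $b(A)>0$ and*

$$r:=C\left(\sqrt{\frac{\log(1/\delta)+\log\log(4/b(A))}{n\,b(A)}}+\frac{d\log(en/d)}{n\,b(A)}\right)\le\frac12,$$

*then $\pi\le\hat\pi\le(1+r)\pi$ with probability at least $1-\delta$. If a lower bound $b\le b(A)$ is known, the same holds with $b$ in place of $b(A)$ and without the iterated logarithm.*

**Optimality.** The sample size (5) is optimal in all four parameters. The fast rate is also out of reach for any base method given only the two inputs that ReCPE passes to it.

**Theorem 3.** *For each $d\ge1$ there is a class $\mathcal H$ of VC dimension at most $d$, on a countable space, such that the following hold for all $b\in(0,\frac1{16}]$, $\varepsilon\in(0,\frac1{24}]$ and $\delta\in(0,\frac18]$.*

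1. *Suppose that an estimator satisfies $|\hat\pi-\pi|\le\varepsilon\pi$ with probability at least $1-\delta$ whenever $A\in\mathcal H$ and $b(A)\ge b$. Then the size of its sample from $P_{\rm p'}$ satisfies*
$$n\ge c\left(\frac{\log(1/\delta)}{b\,\varepsilon^2}+\frac d{b\,\varepsilon}\log\frac1{b\,\varepsilon}\right).$$
*This remains true if $P_{\rm u}$ and $P_{\rm p}$ are known, irreducibility fails, and $A$ minimizes $P_{\rm n}(A)/P_{\rm p}(A)$.*

2. *Suppose that an estimator sees only samples from $P_{\rm u}$ and $P_{\rm p'}$, and satisfies $|\hat\pi'-\pi'|\le\varepsilon\pi'$ with probability at least $\frac78$ whenever $A\in\mathcal H$ and $b(A)\ge\frac18$. Then its sample from $P_{\rm p'}$ has size $n\ge cd/\varepsilon^2$.*

**The copying surrogate.** When $\kappa^*<1$, the pair $(P_{\rm u},P_{\rm p})$ also arises from an irreducible problem with class-prior $\kappa^*$ [4]. A method that uses only this pair and is consistent under irreducibility must therefore converge to $\kappa^*$. Some additional information is thus unavoidable, both here and in [11, Theorem 2].

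The implementation in [11] replaces $P_{\rm p'}$ by $\tilde P=(P_{\rm u}^A+P_{\rm p})/(1+P_{\rm u}(A))$. Zhu et al. [8] showed that this causes a downward bias under irreducibility. The limit can be computed exactly.

**Proposition 2.** *Suppose that $P_{\rm u}(A)>0$ and that $dP_{\rm p}/dP_{\rm u}$ has the same essential supremum on $A$ as on the whole space. This holds for $A^*$ and for upper level sets of positive mass. Then*

$$\kappa(P_{\rm u}|\tilde P)=\bigl(1+P_{\rm u}(A)\bigr)\frac{\kappa^*}{1+\kappa^*}.$$

For a fixed copied fraction, the surrogate therefore applies a fixed transformation to $\kappa^*$, whatever the value of $\pi$.

## 4 Conclusion

The information that reduces the bias in ReCPE is enough to eliminate it, and (5) is the optimal sample size for doing so. Overlap between the classes, which is what biases the standard methods, also makes the faster rate possible.

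Two limitations remain beyond the need for a regrouped sample. The lower bound concerns the hardest class of each dimension, and particular classes may be easier. Algorithm 1 also has large constants and enumerates up to $(em_1/d)^d$ sets. Finding an efficient version for structured classes is left open.

## Appendix A: Proofs

Put $R_1=M_++M_-^A$ and $R_2=M_+$, and let $s_1=1$ and $s_2=\pi'$. By (3),

$$s_j\theta_jH_j=R_j,\qquad s_jF_j=R_j+M_-^{B_j^c}. \tag{6}$$

In particular, $F_j\ge\theta_jH_j$, with equality on $B_j$. We also have $M_+\le R_j\le P_{\rm u}$, $R_j\le F_j$ and $R_j\le H_j$. Definition 1 becomes

$$b(A)=\min_j\,(R_j\wedge M_-)(B_j). \tag{7}$$

### A.1 Proof of Theorem 1

In case 1, $H_1(B_1)=P_{\rm u}(A)/\pi'>0$ and $H_2(B_2)=P_{\rm p}(A^c)>0$. By (6), the infimum defining $\kappa(F_j|H_j)$ equals $\theta_j$ and is attained at $B_j$. Finally, $\theta_1\theta_2=\pi$.

If $P_{\rm u}(A)=0$, then $P_{\rm p'}=P_{\rm p}$ and the two factors are $\kappa^*$ and $1$.

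If $P_{\rm p}(A^c)=0$, then $P_{\rm p'}=P_{\rm u}^A/P_{\rm u}(A)$. In this case $P_{\rm u}^A\ge aP_{\rm p}$ is equivalent to $P_{\rm u}\ge aP_{\rm p}$, so the factors are $P_{\rm u}(A)$ and $\kappa^*/P_{\rm u}(A)$.

In both degenerate cases, $P_{\rm p'}$ is determined by $(P_{\rm u},P_{\rm p},A)$. Any class-prior $a\in(0,\kappa^*)$, with negative distribution $(P_{\rm u}-aP_{\rm p})/(1-a)$, thus gives the same three distributions. ∎

### A.2 Proof of Proposition 1

Every finite ratio in the infimum is at least $F_j(T)/H_j(T)\ge\theta_j$, so $\hat\theta_j\ge\theta_j$. If $H_j(B_j)>2\Delta$, the choice $T=B_j$ gives

$$\hat\theta_j\bigl(H_j(B_j)-2\Delta\bigr)\le\theta_jH_j(B_j)+2\Delta.$$

Since $\hat\theta_j\le1$, it follows that $\hat\theta_j-\theta_j\le4\Delta/H_j(B_j)$. This inequality is trivial if $H_j(B_j)\le2\Delta$. All the factors lie in $[0,1]$, so the error of the product is at most the sum of the two errors. ∎

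### A.3 Proof of Theorem 2

We use two standard facts about a class of VC dimension at most $d$ [21].

- It induces at most $(em/d)^d$ labelings on $m\ge d$ points.
- Fix a member $A$, and draw at least $\max\{\frac{8d}\tau\log_2\frac{13}\tau,\frac4\tau\log_2\frac2\zeta\}$ i.i.d. points from a distribution $P$. With probability at least $1-\zeta$, every member $T$ that agrees with $A$ on these points has $P(T\triangle A)\le\tau$.

Fix a stage and condition on all earlier stages. The first fact gives $|\mathcal N_j|e^{-\Lambda}\le\zeta$. If $A\in\mathcal H$, the second shows that with probability at least $1-\zeta$,

$$\text{for }j=1,2\text{ there is }T_j\in\mathcal N_j\text{ with }P_{\rm u}(T_j\triangle B_j)\le\tau. \tag{8}$$

The next lemma is the main step. In it, $a_1$ and $a_2$ are the estimates at the start of the stage.

**Lemma 1.** *Suppose that $b(A)\ge b$, that (8) holds, and that $\theta_l\le a_l\le(1+\sigma)\theta_l$ for $l=1,2$. If $\sigma R_j(B_j)\le b/48$, then with probability at least $1-\zeta$ over Step 2,*

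$$R_j(\bar\phi_j)\ge b/3\qquad\text{and}\qquad M_-^{B_j^c}(\bar\phi_j)\le tR_j(\bar\phi_j).$$

*Proof.* Drop the index $j$, so that $T=T_j$. By (7), $R(B)\ge b$, and hence $\sigma\le1/48$.

*The error in $\mu$ has one sign.* Let $\mu^*=M_-^B-M_-^{B^c}$. By (4), the difference $\mu^*-\mu$ equals

$$2\Bigl(\pi'-\frac{a_1}{1+\sigma}\Bigr)P_{\rm p'}+(a_1a_2-\pi)P_{\rm p}\qquad\text{if }j=1,$$

$$2(a_1-\pi')P_{\rm p'}+\Bigl(\pi-\frac{a_1a_2}{(1+\sigma)^2}\Bigr)P_{\rm p}\qquad\text{if }j=2.$$

In both cases the coefficient of $P_{\rm p'}$ lies in $[0,2\sigma\pi']$, and that of $P_{\rm p}$ lies in $[0,3\sigma\pi]$. Since $\pi'P_{\rm p'}\le P_{\rm u}$ and $\pi P_{\rm p}\le P_{\rm u}$,

$$\mu^*-5\sigma P_{\rm u}\le\mu\le\mu^*. \tag{9}$$

In particular, $\omega=d\mu/dP_{\rm u}$ satisfies $|\omega|\le5/4$.

*The weight of $T$ has bounded total drift.* Let $\mathbb E_i$ denote expectation over the $i$th triple, given the past. Write $G_i=G_i(T)$ and

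$$\Gamma_i=\mathbb E_iG_i-2\,\mathbb E_iG_i^2.$$

For $|x|\le\frac12$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore $\mathbb E_i(1+G_i)^{-1}\le1-\Gamma_i\le e^{-\Gamma_i}$, and

$$\frac{W_1(T)}{W_{i+1}(T)}\exp\Bigl(\sum_{l\le i}\Gamma_l\Bigr)$$

is a nonnegative supermartingale starting at $1$. We have $W_1(T)=1/|\mathcal N|$ and $W_{m_2+1}(T)\le1$. By Markov's inequality, with probability at least $1-\zeta$,

$$\sum_{i=1}^{m_2}\Gamma_i\le\log(|\mathcal N|/\zeta)\le\Lambda. \tag{10}$$

*A lower bound on each drift.* Fix $i$, and write $\phi=\phi_i$ and $g=g_{i,T}$. The absolute values of the coefficients of $\mu$ sum to at most $4$. By Cauchy–Schwarz,

$$\mathbb E_i\hat\mu_i(g)^2\le4\,(2a_1P_{\rm p'}+P_{\rm u}+a_1a_2P_{\rm p})(g^2)\le4(2+\sigma)^2P_{\rm u}(g^2)\le17P_{\rm u}(g^2).$$

Since $(\sqrt{17}+\frac14)^2\le20$, the triangle inequality in $L^2$ gives $\mathbb E_iG_i^2\le20P_{\rm u}(g^2)/160^2$. Hence

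$$160\,\Gamma_i\ge\mu(g)-\tfrac14P_{\rm u}\bigl(g(\phi+g)\bigr).$$

On $T^c$ we have $\phi+g=0$, so there the second term of the update cancels the variance cost. On $T$ we have $0\le g\le t$. It follows that

$$160\,\Gamma_i\ge\int_Tt(1-\phi)\Bigl(\omega-\frac{\phi+t}4\Bigr)dP_{\rm u}-\int_{T^c}\phi\,\omega\,dP_{\rm u}.$$

The two integrands are bounded in absolute value by $2t$ and $5/4$. By (8), replacing $T$ with $B$ changes the right side by at most $2\tau$.

On $B^c$, (9) gives $-\mu\ge M_-$. On $B$, it gives

$$\mu-\frac{\phi+t}4P_{\rm u}\ \ge\ M_--\Bigl(6\sigma+\frac\phi4\Bigr)(M_++M_-)\ \ge\ \frac12M_--\Bigl(6\sigma+\frac\phi4\Bigr)R.$$

Combining these bounds,

$$160\,\Gamma_i\ge M_-^{B^c}(\phi)+\frac t2M_-^B(1-\phi)-\frac t4R(\phi)-6t\sigma R(B)-2\tau.$$

Splitting $1=\phi+(1-\phi)$ in (7) shows that $b\le R(\phi)+M_-^B(1-\phi)$. Also, $6t\sigma R(B)\le tb/8$ and $2\tau=tb/16$. Thus

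$$160\,\Gamma_i\ge M_-^{B^c}(\phi_i)-\frac{3t}4R(\phi_i)+\frac{5tb}{16}.$$

*Averaging.* The right side is affine in $\phi_i$. Average over $i$, and use (10) together with $160\Lambda/m_2\le tb/16$. This yields

$$M_-^{B^c}(\bar\phi)+\frac{tb}4\le\frac{3t}4R(\bar\phi),$$

which implies both claims. ∎

Call a candidate $f$ for problem $j$ *good* if

$$M_-^{B_j^c}(f)\le tR_j(f)\qquad\text{and}\qquad z_f\le tR_j(f)/2.$$

**Lemma 2.** *With probability at least $1-16\zeta$ over Step 3, the following hold for $j=1,2$. The new estimate satisfies $a_j\ge\theta_j$. If problem $j$ has a good candidate, then also $a_j\le(1+\sigma/2)\theta_j$.*

*Proof.* Let $P$ be a distribution and let $0\le f\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\,e^{\pm t(f(X)-P(f))}\le e^{t^2P(f)}$ for $X\sim P$. Hence

$$|\hat P(f)-P(f)|\le tP(f)+z_f \tag{11}$$

fails with probability at most $2e^{-tm_3z_f}$. For each $j$ we have $\sum_fe^{-tm_3z_f}\le2\zeta$. So with probability at least $1-16\zeta$, (11) holds for both $j$, for $P\in\{F_j,H_j\}$, and for all candidates.

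On this event, $\hat F_j(f)+z_f\ge(1-t)F_j(f)$ and $\hat H_j(f)-z_f\le(1+t)H_j(f)$. Every finite candidate value in Step 3 is then at least $F_j(f)/H_j(f)\ge\theta_j$. Thus $a_j\ge\theta_j$.

Now let $f$ be good. Since $R_j\le F_j$ and $R_j\le H_j$, (11) gives

$$\hat F_j(f)+z_f\le(1+2t)F_j(f),\qquad \hat H_j(f)-z_f\ge(1-2t)H_j(f)>0.$$

By (6), $F_j(f)/H_j(f)\le(1+t)\theta_j$. Therefore

$$\frac{a_j}{\theta_j}\le\frac{(1+t)^2(1+2t)}{(1-t)(1-2t)}.$$

The right side has nonnegative Taylor coefficients, so it is convex on $[0,\frac1{20}]$. It equals $1$ at $t=0$ and is less than $\frac32$ at $t=\frac1{20}$. It is therefore at most $1+10t=1+\sigma/2$. ∎

*Correctness.* We show by induction that, outside the failure events above, stage $k$ ends with

$$\theta_j\le a_j\le(1+2^{-k-1})\theta_j\qquad(j=1,2).$$

By Lemma 2, it suffices to find a good candidate for each $j$. There are two cases.

- **Case $\sigma R_j(B_j)>b/48$.** Since $R_j(B_j)\ge b$, (8) gives $R_j(T_j)\ge R_j(B_j)-\tau\ge R_j(B_j)/2$. Hence $M_-^{B_j^c}(T_j)\le\tau\le tR_j(T_j)$. For $f=\mathbf 1_{T_j}$ we also have
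$$z_f\le b/3840\le tR_j(B_j)/4\le tR_j(T_j)/2.$$
So $f$ is good. This case does not use the previous estimates, and it always applies when $k=0$.

- **Case $\sigma R_j(B_j)\le b/48$.** Here $k\ge1$, so the induction hypothesis allows us to apply Lemma 1. For $f=\bar\phi_j$ we have $z_f\le tb/6\le tR_j(f)/2$. So $f$ is good.

Stage $k$ fails with probability at most $\zeta+2\zeta+16\zeta\le2^{k-K}\delta$, and these bounds sum to less than $\delta$. After the last stage,

$$\pi\le a_1a_2\le(1+\varepsilon/3)^2\pi\le(1+\varepsilon)\pi.$$

The inequality $\pi\le a_1a_2$ needs only the first claim of Lemma 2 at the last stage, and that claim assumes nothing about $A$.

*Sample size.* We have $\Lambda\le C\bigl(d\log(1/\tau)+\log(1/\zeta)\bigr)$ and $2^K\le6/\varepsilon$. Stage $k$ therefore uses at most

$$\frac Cb\Bigl(4^k\bigl(\log(1/\delta)+K-k\bigr)+2^kd\log\frac1{b\varepsilon}\Bigr)$$

triples. Since $\sum_{k<K}4^k(K-k)\le4^K$, summing over $k$ gives (5). ∎

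### A.4 Proof of Corollary 1

For a large universal constant $C_1$, define

$$\varepsilon(b,\delta)=C_1\left(\sqrt{\frac{\log(1/\delta)}{nb}}+\frac{d\log(en/d)}{nb}\right).$$

Then $b\,\varepsilon(b,\delta)\ge d/n$. With this accuracy, (5) is at most $C(n/C_1^2+n/C_1)\le n$. This proves the statement for known $b$, and hence (2).

For unknown $b$, put $b_l=2^{-l}$ and $\delta_l=\delta/(l(l+1))$ for $l\ge1$. Only finitely many $l$ satisfy $\varepsilon(b_l,\delta_l)\le\frac12$. For each of them, run Algorithm 1 on the same data with inputs $b_l$, $\varepsilon(b_l,\delta_l)$ and $\delta_l$. Return the smallest output, or $1$ if there is none.

By Theorem 2 and a union bound, with probability at least $1-\delta$ every output is at least $\pi$, and every run with $b_l\le b(A)$ attains its accuracy. Since $b(A)\le\frac12$, the index $l=\lceil\log_2(1/b(A))\rceil$ is at least $1$. It satisfies $b(A)/2<b_l\le b(A)$ and $\varepsilon(b_l,\delta_l)\le r\le\frac12$. ∎

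### A.5 Proof of Theorem 3

*The class.* For each prime $q$, take two copies $D_q$ and $D_q'$ of $\mathbb F_q^d$, called *blocks*. The sample space is the disjoint union of all blocks and two further points $x_+$ and $x_-$.

Let $\mathcal V$ consist of the empty set and all affine hyperplanes of all blocks. A nonempty set shattered by $\mathcal V$ lies in one hyperplane. None of its points lies in the affine hull of the others, so it has at most $d$ points. Define

$$\mathcal H=\Bigl\{V\,\triangle\bigcup_qD_q':V\in\mathcal V\Bigr\}.$$

Taking symmetric differences with a fixed set preserves VC dimension, so $\mathcal H$ has VC dimension at most $d$.

Each distribution below charges only one block. Up to null sets, we may therefore take $A$ to be a hyperplane of $D_q$, the whole of $D_q'$, or $D_q'$ with a hyperplane removed.

*Tools.* We use Bertrand's postulate, which says that $(x,2x]$ contains a prime for every $x\ge1$. We also use three standard inequalities [23, Chapter 2]:

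- $\mathrm{TV}\le\frac12\sqrt{\chi^2}$;
- $\mathrm{KL}\le\chi^2$;
- the two error probabilities of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$.

The next lemma is an instance of the second-moment method for mixtures [22].

**Lemma 3.** *Let $D$ be a copy of $\mathbb F_q^d$, and let $Q_0$ give equal mass to all points of $D$. For each hyperplane $V\subset D$, let $Q_V$ be a distribution with*

$$\frac{dQ_V}{dQ_0}=1+h\Bigl(\mathbf 1_V-\frac1q\Bigr)\mathbf 1_D,$$

*where $h$ is a fixed real number. Put $v=Q_0(D)h^2/q$. If $nv\le\frac1{16}d\log q$ and $V$ is uniformly random, then $\mathrm{TV}(\mathbb E_VQ_V^{\otimes n},Q_0^{\otimes n})\le\frac18$.*

*Proof.* For two hyperplanes $V$ and $V'$,

$$I(V,V'):=\int\frac{dQ_V}{dQ_0}\,dQ_{V'}=1+Q_0(D)h^2\Bigl(\frac{|V\cap V'|}{q^d}-\frac1{q^2}\Bigr).$$

Distinct hyperplanes are disjoint or meet in $q^{d-2}$ points. Hence $0\le I(V,V')\le1$ for $V\ne V'$, while $I(V,V)\le1+v$. There are $q(q^d-1)/(q-1)\ge q^d$ hyperplanes. For independent uniform $V$ and $V'$,

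$$\chi^2=\mathbb E\,I(V,V')^n-1\le q^{-d}(e^{nv}-1)\le q^{-d}(q^{d/16}-1)\le\tfrac1{16}.$$

The last step uses $y^{1/16}-1\le(y-1)/16$. The bound on total variation follows. ∎

If two target values have ratio at least $1+3\varepsilon$, no estimate is within relative error $\varepsilon$ of both. A successful estimator then gives a test between them with both error probabilities at most $\delta\le\frac18$. The corresponding laws of the data must be at total variation distance at least $\frac34$. The same applies to mixtures of instances that share a target value.

*Part 1.* Fix a block $D$ and $s\in(0,1]$. Let $P_{\rm p}$ spread mass $s$ uniformly on $D$ and put the rest at $x_+$. Let $P_{\rm u}=\frac12P_{\rm p}+\frac12\delta_{x_-}$. For $\lambda\in(0,1]$, take the class-prior $\pi_\lambda=1/(2+2\lambda)$. For $A\subset D$, this gives

$$M_-=\lambda\pi_\lambda P_{\rm p}+\tfrac12\delta_{x_-},\qquad \frac{dP_{\rm p'}}{dP_{\rm p}}=\frac{1+\lambda\mathbf 1_A}{1+\lambda P_{\rm p}(A)}.$$

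These instances have four properties.

- Irreducibility fails, and every nonempty $A\subset D$ minimizes $P_{\rm n}(A)/P_{\rm p}(A)$.
- If $P_{\rm p}(A)\le\frac12$, then $b(A)=\lambda\pi_\lambda P_{\rm p}(A)\ge\lambda P_{\rm p}(A)/4$.
- If $\lambda'-\lambda\ge6\varepsilon$, then $\pi_\lambda/\pi_{\lambda'}\ge1+3\varepsilon$.
- Neither $P_{\rm u}$ nor $P_{\rm p}$ depends on $(\lambda,A)$, so only the sample from $P_{\rm p'}$ is informative.

We make three comparisons. All instances in them have $b(A)\ge b$, by the second property.

**(a) The confidence term.** Take $s=8b$ and $A=D=D_2'$. Compare $\lambda=\frac12$ with $\lambda'=\frac12+6\varepsilon$. The two regrouped distributions differ only through

$$P_{\rm p'}(A)=\frac{(1+\lambda)s}{1+\lambda s}.$$

This lies in $[s,\frac23]$ at $\lambda=\frac12$, and its derivative in $\lambda$ lies in $[0,s]$. The KL divergence per observation is therefore at most $(6\varepsilon s)^2/(s/3)=864b\varepsilon^2$. Hence $2\delta\ge\frac12e^{-864nb\varepsilon^2}$, which gives

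$$n\ge\frac{\log(1/(4\delta))}{864\,b\varepsilon^2}\ge\frac{c\log(1/\delta)}{b\varepsilon^2}.$$

**(b) The dimension term when $b>\varepsilon^2$.** Choose a prime $q\in(\frac1{24\varepsilon},\frac1{12\varepsilon}]$, and take $D=D_q'$ and $s=8b$. Compare

$$\lambda=\tfrac12,\ A=D\qquad\text{with}\qquad\lambda'=\frac q{2(q-1)},\ A=D\setminus V,$$

where $V$ is a random hyperplane. Then $\lambda'\le1$ and $\lambda'-\lambda\ge1/(2q)\ge6\varepsilon$.

Since $\lambda'(1-1/q)=\lambda$, the two normalizing constants agree. Lemma 3 applies with $Q_0$ the first regrouped distribution and $h=-\lambda'/(1+\lambda)$. As $Q_0(D)\le(1+\lambda)s$, we have $v\le s/q\le192b\varepsilon$. A successful estimator must therefore have

$$n>\frac{d\log q}{3072\,b\varepsilon}.$$

**(c) The dimension term when $b\le\varepsilon^2$.** Choose a prime $q\in(\frac\varepsilon{2b},\frac\varepsilon b]$, and take $D=D_q$ and $s=1$. Let $A=V$ be a random hyperplane, and compare $\lambda=6\varepsilon$ with $\lambda=12\varepsilon$.

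For either value, Lemma 3 applies with $Q_0=P_{\rm p}$ and $h=\lambda/(1+\lambda/q)$. Thus $v\le144\varepsilon^2/q\le288b\varepsilon$. If both mixtures were within $\frac18$ of $Q_0^{\otimes n}$, they would be within $\frac14$ of each other. Hence

$$n>\frac{d\log q}{4608\,b\varepsilon}.$$

In both (b) and (c), $24q\ge(b\varepsilon)^{-1/3}$. Since $q\ge2$, we also have $q^6\ge24q$, so $\log q\ge\frac1{18}\log\frac1{b\varepsilon}$. Together with (a), this proves part 1.

*Part 2.* Let $P_{\rm u}$ spread mass $\frac12$ uniformly on $D=D_2$ and put mass $\frac12$ at $x_+$. For $\lambda\in\{0,12\varepsilon\}$, put

$$r_\lambda=\frac{1+\lambda/2}{1+\lambda}\in[\tfrac34,1].$$

Let $A=V$ be a hyperplane of $D$, and specify the instance by

$$\frac{dM_+}{dP_{\rm u}}=\frac12\ \text{ on }V,\qquad\frac1{1+\lambda}\ \text{ on }D\setminus V,\qquad\frac{r_\lambda}2\ \text{ at }x_+.$$

Then $M_-(A)=\frac18$ and $(M_+\wedge M_-)(A^c)\ge r_\lambda/4\ge\frac3{16}$, so $b(A)=\frac18$. By (3), $\pi'=3r_\lambda/4$ and $P_{\rm p'}(D)=\frac23$. The two values of $\pi'$ have ratio $1/r_{12\varepsilon}\ge1+3\varepsilon$.

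For $\lambda=0$, the regrouped distribution is a law $Q_0$ that does not depend on $V$. For $\lambda=12\varepsilon$, it has the form in Lemma 3 with $q=2$ and $h=\lambda/(1+\lambda/2)$, so $v\le48\varepsilon^2$. The distribution $P_{\rm u}$ is the same throughout. A successful estimator must therefore have

$$n>\frac{d\log2}{768\,\varepsilon^2}.$$

This proves part 2. ∎

### A.6 Proof of Proposition 2

If $H\ll P_{\rm u}$, then $1/\kappa(P_{\rm u}|H)$ is the essential supremum of $dH/dP_{\rm u}$. In particular, $dP_{\rm p}/dP_{\rm u}$ has essential supremum $1/\kappa^*$. Now

$$\frac{d\tilde P}{dP_{\rm u}}=\frac{\mathbf 1_A+dP_{\rm p}/dP_{\rm u}}{1+P_{\rm u}(A)}.$$

By the hypothesis on $A$, this density has essential supremum $(1+1/\kappa^*)/(1+P_{\rm u}(A))$. Taking the reciprocal gives the formula. ∎
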